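\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\case}[2]{\par\smallskip\emph{\underline{#1:} #2}}

\title{Tight Bounds for Approximate Equilibria in Weighted Congestion Games with $n$ Players and Degree $d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how large $\alpha$ must be for every weighted congestion game with $n$ players and polynomial costs of degree $d$ (with nonnegative coefficients) to have an $\alpha$-approximate pure Nash equilibrium. Christodoulou, Gairing, Giannakopoulos, Po\c{c}as and Waldmann proved a lower bound of $\Omega(\sqrt d/\ln d)$ using at most $d$ players, while the known upper bounds are of order $\min\{n,d\}$. We determine the threshold for all $n,d\ge2$, up to an absolute constant factor. It is
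\[
\max_{p,q\in\{1,2,\dots\}}\ \min\Bigl\{\Bigl(\frac{n}{p+q}\Bigr)^{q/(p+q)},\ d^{\,p/(p+q)}\Bigr\}.
\]

In particular, for $n=\lceil d^\gamma\rceil$ with fixed $\gamma>0$ and $d\to\infty$, the threshold is $d^{\gamma/(1+\gamma)-o(1)}$, and it is $\Theta(d^{\gamma/(1+\gamma)})$ exactly when $\gamma$ is rational. If instead $\ln n/\ln^2d\to\gamma>0$, it is $(\eu^{-1/\gamma}+o(1))\,d$.

Finally, for arbitrary nondecreasing costs we find the exact threshold for every $n\ge2$. It is the positive root $\Phi_{n-1}\sim n/\ln n$ of $(x+1)^{n-1}=x^n$: we prove an upper bound that equals the lower bound of Christodoulou et al.
\end{abstract}

\section{Introduction}

In a \emph{weighted congestion game}, every player selects a set of resources and pays the sum of their costs, and the cost of a resource grows with the total weight of its users. Such games describe, for example, the routing of unsplittable traffic. They need not have pure Nash equilibria, so one asks for \emph{$\alpha$-approximate} ones ($\alpha$-PNE), in which nobody can reduce her cost by a factor larger than $\alpha$.

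Two parameters are known to limit the factor that is needed: the number $n$ of players and, for polynomial costs, the degree $d$. A very unstable game must therefore have both many players and steep costs. How do these two requirements interact, and what factor can be guaranteed for a given pair $(n,d)$?

\subsection{Related Work}

Rosenthal~\cite{Ros} proved that unweighted games have exact equilibria. With weights this fails already for quadratic costs~\cite{GMV}, although it survives for affine and for exponential costs~\cite{FKS,HK}. For degree $d$, the existence of $\alpha$-PNE was shown for $\alpha=d!$~\cite{CFGS}, then for $\alpha=d+1$~\cite{HKS,CGGS}, and then for $\alpha=d$~\cite{CF,GP}. Factors tending to $1$ are possible as $n\to\infty$ under additional assumptions, which include a fixed set of resources and bounded weights~\cite{SSZ}.

Hansknecht, Klimm and Skopalik~\cite{HKS} studied two-player games and obtained a nonexistence bound of about $1.153$. The work closest to ours is that of Christodoulou, Gairing, Giannakopoulos, Po\c{c}as and Waldmann~\cite{CGGPW}. Their main theorem gives games of degree $d$ without $\alpha$-PNE for $\alpha=\Omega(\sqrt d/\ln d)$; for large $d$, these games have at most $d$ players. For general nondecreasing costs they placed the threshold between $\Phi_{n-1}\sim n/\ln n$ and $n$. They turned both lower bounds into NP-hardness results, and posed both gaps as open problems.

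\subsection{Our Results and Techniques}

Let $\alpha^*(n,d)$ be the threshold for $n$ players and polynomials of degree $d$ with nonnegative coefficients, and let $F(n,d)$ be the expression in the abstract. Our main result (Theorems~\ref{th:lower} and~\ref{th:upper}) is that
\[
\alpha^*(n,d)=\Theta\bigl(F(n,d)\bigr)\qquad\text{uniformly over all }n,d\ge2 .
\]
We evaluate this in Section~\ref{sec:regimes}. With $d$ players the threshold is $\Theta(\sqrt d)$. Thus the logarithm in the bound of~\cite{CGGPW} can be removed, and no game with so few players does better by more than a constant. With $d^2$ players the threshold is $\Theta(d^{2/3})$, with $d^3$ players it is $\Theta(d^{3/4})$, and so on. It is linear in $d$ if and only if $\ln n=\Omega(\ln^2d)$ (Corollary~\ref{cor:regimes}). When $\ln n/\ln^2 d$ has a positive limit we also find the leading constant (Theorem~\ref{th:sharp}).

The lower bound has two parts. In Section~\ref{sec:cycle} we build a game with a cycle of large improvements. The gadget of~\cite{CGGPW} couples one heavy player to many light ones, through shared resources of low degree and separate resources of high degree. We keep this idea, but use $q$ couplings of the first kind and $p$ of the second, arranged in a ring of weight classes. The players of a class move in the order of a binary tree, which avoids logarithmic losses. In Section~\ref{sec:clock} we add a few \emph{clock} players who rule out equilibria off the cycle. Locking players by penalties of geometrically growing size goes back to Skopalik and V\"ocking~\cite{SV}, and is also used in the circuit gadget of~\cite{CGGPW}.

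For the upper bound (Section~\ref{sec:existence}) we use approximate potentials, as in~\cite{HKS,CGGS,CF,GP}. In those potentials the cost of a player is multiplied by her weight. We instead take the multipliers from an eigenvector of a knapsack operator, and show that a large eigenvalue forces a ring like the one in our lower bound.

In Section~\ref{sec:general}, a related potential shows that all $n$-player games with nondecreasing costs have a $\Phi_{n-1}$-PNE (Theorem~\ref{th:general}). This closes the second gap of~\cite{CGGPW} exactly.

\section{Model and Notation}

A game has a finite set $N$ of players and a finite set $E$ of resources. Player $i$ has a weight $w_i>0$ and a nonempty strategy set $S_i\subseteq2^E$. Resource $e$ has a nonnegative, nondecreasing cost function $c_e$. We write $w(S)=\sum_{i\in S}w_i$ and $S+i=S\cup\{i\}$. If $N_e(\s)$ is the set of users of $e$ in the profile $\s$, then player $i$ pays $C_i(\s)=\sum_{e\in s_i}c_e(w(N_e(\s)))$. For $\alpha\ge1$, her move to $s_i'$ is \emph{$\alpha$-improving} if $C_i(\s)>\alpha\,C_i(s_i',\s_{-i})$. An \emph{$\alpha$-PNE} is a profile without such moves.

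A game has \emph{degree $d$} if all $c_e$ are polynomials of degree at most $d$ with nonnegative coefficients. For integers $n,d\ge2$, let $\alpha^*(n,d)$ be the infimum of all $\alpha\ge1$ such that every game of degree $d$ with $n$ players has an $\alpha$-PNE. Games with fewer players are covered too, since we can add players who only use private resources. Define
\begin{equation}\label{eq:F}
F(n,d)=\max_{p,q}\ \min\bigl\{(n/K)^{q/K},\ d^{\,p/K}\bigr\},\qquad K=p+q,
\end{equation}
where $p,q$ range over the positive integers. Only $K\le n$ matters, and $1\le F(n,d)\le\min\{n,d\}$. As in~\cite{CGGPW}, $\Phi_m$ is the positive root of $(x+1)^m=x^{m+1}$. Euler's number is written $\eu$.

\section{The Cycle Gadget}\label{sec:cycle}

\paragraph{Schedules}
Call a game \emph{binary} if every player has two strategies, labelled by the signs $+$ and $-$. A \emph{$\beta$-schedule of length $H$} consists of a partition of the players into nonempty groups $\Gamma_1,\dots,\Gamma_H$ and a \emph{stake} $z_i>0$ for each player, such that the following holds for every $g$, every $i\in\Gamma_g$ and both signs $\sigma$:
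\begin{quote}
if all groups before $\Gamma_g$ play $\sigma$ and all groups after $\Gamma_g$ play $-\sigma$, then $i$ pays at least $z_i$ for playing $-\sigma$ and at most $z_i/\beta$ for playing $\sigma$, whatever the rest of $\Gamma_g$ does.
\end{quote}
So the groups can switch one after the other to $+$, and then in the same order back to $-$, with every move gaining a factor of $\beta$. The schedule is \emph{$Z$-bounded} if the smallest weight is $1$, all stakes are at least $1$, and $Z$ is an upper bound on $\beta$, on the number of players, on all weights, and on the cost of every player in every profile.

\paragraph{Links}
A \emph{link} is a pair of resources $e^+,e^-$ with the same cost function, used by a set of \emph{senders} and a disjoint set of \emph{receivers}. A sender with sign $\sigma$ uses $e^\sigma$. A receiver with sign $\sigma$ uses $e^{-\sigma}$, unless the link is \emph{twisted}, in which case she uses $e^\sigma$. In our schedules, the senders precede the receivers in ordinary links and follow them in twisted links. In both cases, a receiver shares her resource with \emph{all} senders before her scheduled move, and with \emph{none} after it.

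\paragraph{The Game}
Fix positive integers $p,q,h$ and put
\[
K=p+q,\qquad M=2^h,\qquad R=(2M)^{q/p},\qquad \beta=M^{q/K}/16 .
\]
The binary game $\G_{p,q,h}$ has $K$ \emph{levels} $\ell=0,\dots,K-1$, with indices taken modulo $K$. The players of a level are the $2M-1$ nodes of a complete binary tree with $M$ leaves. A \emph{path} is the set of $h+1$ players from the root to a leaf. The levels $\ell<q$ are \emph{descending} and the other $p$ are \emph{ascending}. All players of level $\ell$ have weight $u_\ell$ and stake $z_\ell$, where $u_0=(2M)^q$, $z_0=1$ and
\[
(u_{\ell+1},z_{\ell+1})=
\begin{cases}
\bigl(u_\ell/(2M),\ Mz_\ell/(16\beta)\bigr),&\text{if $\ell$ is descending},\\
\bigl(Ru_\ell,\ z_\ell/(16\beta)\bigr),&\text{if $\ell$ is ascending}.
\end{cases}
\]
By the choice of $R$ and $\beta$, this returns to $(u_0,z_0)$ after $K$ steps.

Level $\ell$ is joined to level $\ell+1$ as follows.
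\begin{itemize}[noitemsep]
\item If $\ell$ is descending, each of its paths is the sender set of one link, whose receivers are all players of level $\ell+1$. We put $r_\ell=1$.
\item If $\ell$ is ascending, there is one link for each of its paths and each player of level $\ell+1$. The path is the sender set, and that player is the only receiver. We put $r_\ell=R$.
\end{itemize}
These links are twisted if and only if $\ell=K-1$. Their cost function is
\[
c_\ell(x)=b_\ell\left(\frac{x}{(r_\ell+h+1)\,u_\ell}\right)^{\lceil r_\ell\rceil+h+1},
\qquad\text{where } b_\ell=\frac{4z_{\ell+1}}{M}.
\]

\begin{lemma}\label{lem:cycle}
The game $\G_{p,q,h}$ has fewer than $2MK$ players and degree $\lceil R\rceil+h+1$. It has a $(2M)^{K+3}$-bounded $\beta$-schedule of length $K(h+1)$.
\end{lemma}

\begin{proof}
The first two claims hold by construction. Consider a resource of a link from level $\ell$ to level $\ell+1$. Its receivers have total weight at most $r_\ell u_\ell$. Hence, if $j$ of its senders are absent, it costs at most
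\begin{equation}\label{eq:absent}
b_\ell\Bigl(1-\frac{j}{r_\ell+h+1}\Bigr)^{\lceil r_\ell\rceil+h+1}\le b_\ell\,\eu^{-j}\le b_\ell\,2^{-j}.
\end{equation}
If all senders and some receiver are present, it costs at least $b_\ell/4$. Indeed, the cost is then $b_\ell$ for ascending $\ell$, and at least $b_\ell(1-\frac1{h+2})^{h+2}\ge b_\ell/4$ for descending $\ell$.

A group consists of the nodes of one depth in one level. We order the groups by level, and within a level from the root to the leaves. Consider the scheduled move of a player in level $\ell$ at height $j$ above the leaves.

She is a receiver in exactly $M$ links. Before the move, these cost her at least $Mb_{\ell-1}/4=z_\ell$. After it, by~\eqref{eq:absent} and $M\ge16\beta$, they cost at most $Mb_{\ell-1}2^{-h-1}=2z_\ell/M\le z_\ell/(8\beta)$.

She lies on $2^j$ paths, and on each of them the $j$ players below her have not yet moved. So each resource that she uses as a sender after the move costs at most $b_\ell2^{-j}$. In total this is at most $b_\ell=z_\ell/(4\beta)$ if $\ell$ is descending, and at most $2Mb_\ell=z_\ell/(2\beta)$ if $\ell$ is ascending. Her new cost is therefore below $z_\ell/\beta$.

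Finally, the weights lie between $u_q=1$ and $(2M)^q$, and the stakes between $1$ and $M^q$. A player uses at most $3M^2$ resources, each of cost at most $4M^K$. So the schedule is $(2M)^{K+3}$-bounded.
\end{proof}

\section{The Clock Gadget}\label{sec:clock}

A game with a schedule may still have equilibria in profiles that the schedule never visits. We remove them with a clock that tells each group when it may move. A resource of degree $d$ cannot make a player react to a single much lighter one, so the clock needs a member at every scale of weights.

\begin{lemma}\label{lem:clock}
Let $k\ge2$ be an integer and $\beta\ge2$. Suppose that a binary game of degree $d$ has a $2^k$-bounded $\beta$-schedule of length $H$, and that $d\ge75Hk^2$. Then there is a game of degree $d$, with $k+1$ more players, that has no $(\beta-1)$-PNE.
\end{lemma}

\begin{proof}
Put $Z=2^k$, $\Lambda=Z^7$, $B=k+1$ and $P=2HB$. We add \emph{clock players} $Y_0,\dots,Y_k$, where $Y_j$ has weight $2^j$ and chooses a \emph{phase} $y_j\in\mathbb Z/P\mathbb Z$. An original player of weight in $[2^j,2^{j+1})$ is \emph{attached} to $Y_j$. Fix an original player $i_0$ of weight $1$.

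For a player in $\Gamma_g$, the \emph{arc} of the sign $+$ consists of the phases $gB,\dots,(g+H)B$, and the arc of $-$ consists of the phases $(g+H)B,\dots,(g+2H)B$. The two arcs cover all phases and meet only at their endpoints. We number the positions in each arc from $0$ to $HB$.

A \emph{penalty of strength $\mu$} on two strategies of two players $i,i'$ is a new resource that belongs to just these two strategies and has cost $\mu\,(x/(w_i+w_{i'}))^d$. It is \emph{active} if both strategies are played, and then it costs $\mu$. We add one penalty for each pair of strategies in the following table, where $1\le j\le k$.
\begin{center}
\begin{tabular}{lll}
type&pair of strategies&strength\\\hline
(1)&phases of $Y_{j-1},Y_j$ with $y_{j-1}\notin\{y_j,y_j+1\}$&$\Lambda^{k+2-j}$\\
(2)&a sign of an original player, and a phase of her clock outside its arc&$\Lambda$\\
(3)&a sign of $i_0$, and the phase of $Y_0$ at position $r$ of its arc&$\Lambda^{-1-r}$\\
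(4)&phases of $Y_{j-1},Y_j$ with $y_{j-1}=y_j+1$&$\Lambda^{-1-HB-j}$
\end{tabular}
\end{center}
As $H,B\le Z$, there are at most $kP^2+2PZ\le8Z^5\le\Lambda$ penalties. The two players of a penalty have weights within a factor of $2$, so an inactive penalty costs at most $(2/3)^d$ times its strength. Also, $(HB+2k+4)\ln\Lambda\le6Hk\cdot5k\le d\ln(3/2)$. Hence all inactive penalties together cost any player at most
\[
\Lambda\cdot\Lambda^{k+1}(2/3)^d\le\zeta,\qquad\text{where }\zeta=\Lambda^{-2-HB-k}.
\]

Suppose that $\s$ is a $(\beta-1)$-PNE of the new game. We first show that no penalty of type (1) or (2) is active in $\s$.

If one of type (1) is active for $Y_{j-1},Y_j$, then $Y_j$ pays at least $\Lambda^{k+2-j}$. Let her copy the phase of $Y_{j-1}$. She then has no active penalty with $Y_{j-1}$, at most one with $Y_{j+1}$, and at most one with each attached player. Her cost is at most $(Z+2)\Lambda^{k+1-j}$, so she gains a factor of at least $\Lambda/(Z+2)>\beta$. If one of type (2) is active, then the original player involved pays at least $\Lambda$. After changing her sign she pays at most $Z+\Lambda^{-1}+\zeta\le Z+2$, which is again a gain of more than $\beta$.

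Thus $y_{j-1}\in\{y_j,y_j+1\}$ for all $j\ge1$. Now let $j$ be the largest index with $y_{j-1}=y_j+1$, or $j=0$ if there is none, and consider the move of $Y_j$ to the phase $y_j+1$. It activates no penalty of type (1), because $y_{j+1}=y_j$ if $j<k$. There are two cases.

\case{Case 1}{The move activates no penalty of type (2).}
If $j\ge1$, then $Y_j$ pays at least $\Lambda^{-1-HB-j}$ before the move and at most $\Lambda^{-2-HB-j}+\zeta$ after it. If $j=0$, then $y_0$ and $y_0+1$ are at positions $r$ and $r+1\le HB$ of the arc of the sign of $i_0$. So $Y_0$ pays at least $\Lambda^{-1-r}$ before the move and at most $\Lambda^{-2-r}+\Lambda^{-2-HB}+\zeta$ after it. Either way the gain is at least $\Lambda/3>\beta$, a contradiction.

\case{Case 2}{The move activates a penalty of type (2) with a player $i\in\Gamma_g$.}
Let $-\sigma$ be the sign of $i$. Then $y_j$ is the last phase of her arc of $-\sigma$ and the first of her arc of $\sigma$. That is, $y_j=gB$ if $\sigma=+$, and $y_j=(g+H)B$ if $\sigma=-$. This phase lies in the arc of $\sigma$ for every earlier group, and in the arc of $-\sigma$ for every later group, at distance at least $B$ from the endpoints. In $\s$, all clocks are within distance $k<B$ of $y_j$, and no penalty of type (2) is active. Hence all earlier groups play $\sigma$ and all later groups play $-\sigma$.

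Instead of moving $Y_j$, let $i$ switch to $\sigma$. This activates no penalty of type (2). Her cost drops from at least $z_i\ge1$ to at most
\[
z_i/\beta+\Lambda^{-1}+\zeta\le z_i(\beta^{-1}+\beta^{-2})<z_i/(\beta-1),
\]
again a contradiction.
\end{proof}

Combining the two gadgets gives our nonexistence theorem.

\begin{theorem}\label{th:lower}
There is an absolute constant $F_0$ such that, whenever $F(n,d)\ge F_0$, some game of degree $d$ with $n$ players has no $\frac{F(n,d)}{1000}$-PNE. Consequently, $\alpha^*(n,d)=\Omega(F(n,d))$ uniformly over all $n,d\ge2$.
\end{theorem}

\begin{proof}
Write $F=F(n,d)$, $L=\ln F$ and $\mu=F/\eu^2$. There are positive integers $p,q$ with
\[
K=p+q\le\lceil L\rceil,\qquad (n/K)^{q/K}\ge\mu,\qquad d^{\,p/K}\ge\mu .
\]
To see this, take an optimal pair in~\eqref{eq:F}. If its sum $K'$ exceeds $\lceil L\rceil$, apply Lemma~\ref{lem:round} of the Appendix with $X=n/K'$, $Y=d$, $\nu=F$ and $K=\lceil L\rceil$.

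Let $M=2^h$ be the largest power of two with $(2M)^{q/K}\le\mu/2$, and consider $\G_{p,q,h}$. By maximality, $M^{q/K}>\mu/8$, so $\beta>\mu/128$. Moreover,
\[
2M\le(\mu/2)^{K/q}\le\frac{n}{2K}
\qquad\text{and}\qquad
R\le(\mu/2)^{K/p}\le\frac d2 .
\]
The first inequality also gives $h=O(L^2)$. Thus $H=K(h+1)$ and $k=(K+3)(h+1)$ are $O(L^3)$, whereas $n,d\ge\eu^L$. For large $F$ we therefore have $\lceil R\rceil+h+1\le d$, $75Hk^2\le d$ and $2MK+k+1\le n$. Lemmas~\ref{lem:cycle} and~\ref{lem:clock} give a game of degree $d$ with at most $n$ players and no $(\beta-1)$-PNE. As $128\,\eu^2<1000$, we have $\beta-1\ge F/1000$ for large $F$. For $F<F_0$, the last claim follows from $\alpha^*\ge1$.
\end{proof}

\section{A Matching Existence Bound}\label{sec:existence}

We use the potential method in the following form. For $a_i=w_i$ it appears in~\cite[Lemma~1]{CF} and~\cite[Lemma~1]{GP}, and the proof is the same.

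\begin{lemma}\label{lem:potential}
Let $\alpha\ge1$. Suppose that there are multipliers $a_i>0$ and functions $\psi_e:2^N\to\mathbb R$ such that, for all $e\in E$, $S\subseteq N$ and $i\notin S$,
\begin{equation}\label{eq:potential}
a_i\,c_e(w(S+i))\le\psi_e(S+i)-\psi_e(S)\le\alpha\,a_i\,c_e(w(S+i)).
\end{equation}
Then every sequence of $\alpha$-improving moves is finite. In particular, an $\alpha$-PNE exists.
\end{lemma}

\begin{proof}
Let $\Psi(\s)=\sum_e\psi_e(N_e(\s))$. Removing player $i$ from the resources of $s_i$ lowers $\Psi$ by at least $a_iC_i(\s)$. Adding her to those of $s_i'$ then raises it by at most $\alpha a_iC_i(s_i',\s_{-i})$. So $\alpha$-improving moves strictly decrease $\Psi$.
\end{proof}

Call $A:(0,\infty)\to(0,\infty)$ \emph{admissible} if $A(x)$ is nondecreasing and $A(x)/x$ is nonincreasing; we set $A(0)=0$. Given multipliers $a_j\ge0$, define the fractional knapsack values
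\[
U_S(x)=\max\Bigl\{\sum_{j\in S}a_jy_j\ :\ y\in[0,1]^S,\ \sum_{j\in S}w_jy_j\le x\Bigr\}
\]
for $S\subseteq N$ and $x\ge0$. Put $U_S(x)=0$ for $x<0$, and $U=U_N$.

\begin{lemma}\label{lem:knapsack}
Let $A$ be admissible and $a_i=A(w_i)$. In a game of degree $d$, condition~\eqref{eq:potential} can be met with
\[
\alpha=\max_{i\in N}\frac{U(w_i)+A((d+1)w_i)}{a_i}.
\]
\end{lemma}

\begin{proof}
Fix $S$ and $i\notin S$, and put $x=w(S)$, $x'=x+w_i$ and $\Delta(v)=U_{S+i}(v+w_i)-U_S(v)$. Clearly $\Delta\ge0$, and $\Delta(v)=0$ for $v\le-w_i$. For $v\ge0$ we have $\Delta(v)\ge a_i$, since item $i$ can be added to any solution for $U_S(v)$.

We also have $\Delta(v)\le U(w_i)$ for all $v$. Indeed, take an optimal solution for $U_{S+i}(v+w_i)$. If its weight is at most $w_i$, then its value is at most $U(w_i)$. Otherwise, split off a part of weight exactly $w_i$ that contains everything it uses of item $i$. This part has value at most $U(w_i)$, and the rest is feasible for $U_S(v)$.

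For a resource with cost function $c$, let $f=Ac$ and $\psi(S)=\chi(S)+f(w(S))$, where
\[
\chi(S)=c(0)\sum_{j\in S}a_j+\int_0^\infty U_S(w(S)-t)\,c'(t)\,dt .
\]
Then $\chi(S+i)-\chi(S)=a_ic(0)+\int_0^{x'}\Delta(x-t)c'(t)\,dt$. The bounds on $\Delta$, and $a_i\le U(w_i)$, give
\begin{equation}\label{eq:chi}
a_i\,c(x)\le\chi(S+i)-\chi(S)\le U(w_i)\,c(x').
\end{equation}
Since $A$ is nondecreasing,
\begin{equation}\label{eq:flow}
f(x')-f(x)\ge A(x')\bigl(c(x')-c(x)\bigr)\ge a_i\bigl(c(x')-c(x)\bigr).
\end{equation}
Since $f(t)/t^{d+1}$ is nonincreasing, $f(x)\ge(1-w_i/x')^{d+1}f(x')$. Bernoulli's inequality and admissibility now yield
\begin{equation}\label{eq:fup}
f(x')-f(x)\le c(x')\,A(x')\min\Bigl\{1,\frac{(d+1)w_i}{x'}\Bigr\}\le c(x')\,A((d+1)w_i).
\end{equation}
Adding \eqref{eq:flow} and \eqref{eq:fup} to the two sides of \eqref{eq:chi} gives \eqref{eq:potential}.
\end{proof}

It remains to choose $A$ to suit the weights of the game.

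\begin{theorem}\label{th:upper}
For all $n,d\ge2$, every game of degree $d$ with $n$ players has a $45F(n,d)$-PNE. Moreover, every sequence of $45F(n,d)$-improving moves is finite.
\end{theorem}

\begin{proof}
Number the players so that $w_1\ge\dots\ge w_n$.

\case{Step 1}{Choosing the multipliers.}
For a vector $a\ge0$ with $\sum_ja_j=1$, let
\[
A(x)=\max_j\ a_j\min\{1,x/w_j\}
\qquad\text{and}\qquad
T(x)=\max\{A(dx),\,U(x)\}.
\]
The functions $A$, $U$ and $T$ are admissible, and each $T(w_i)$ is continuous in $a$. As in the usual fixed-point proof of the Perron--Frobenius theorem, apply Brouwer's theorem to the map that sends $a$ to the vector $(T(w_i))_i$, normalized to sum $1$. This gives $a>0$ and $\lambda>0$ with
\[
T(w_i)=\lambda a_i\qquad\text{for all }i.
\]
As $T$ is admissible, $a_i$ is nonincreasing in $i$ and $a_i/w_i$ is nondecreasing in $i$. It follows that $A(w_i)=a_i$. Since $A((d+1)w_i)\le\frac32A(dw_i)$, Lemma~\ref{lem:knapsack} applies with $\alpha\le\frac52\lambda$. By Lemma~\ref{lem:potential}, it suffices to prove that $\lambda\le18F(n,d)$.

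\case{Step 2}{Assigning a partner to each player.}
For each $i$ we choose a player $j(i)$ and put $m_i=\lambda a_i/a_{j(i)}$. If $\lambda a_i=A(dw_i)$, call $i$ \emph{ascending} and let $j(i)$ attain the maximum in $A(dw_i)$. Then
\begin{equation}\label{eq:asc}
m_i\le d\,w_i/w_{j(i)}\qquad\text{and}\qquad m_i\le1 .
\end{equation}
Otherwise $\lambda a_i=U(w_i)$, and we call $i$ \emph{descending}. Take an optimal solution $y$ for $U(w_i)$. Let $j=j(i)$ be a median of its value, so that $\sum_{l\le j}a_ly_l$ and $\sum_{l\ge j}a_ly_l$ are both at least $\lambda a_i/2$. The first sum is at most $(a_j/w_j)\,w_i$, and the second is at most $\sum_{l\ge j}a_l$. Hence
\begin{equation}\label{eq:desc}
m_i\le2w_i/w_{j(i)}\qquad\text{and}\qquad m_i\le2\sum_{l\ge j(i)}a_l/a_{j(i)} .
\end{equation}

\case{Step 3}{Finding a ring.}
Divide the players into classes according to $\lfloor\log_2a_j\rfloor$, and let $\pi(i)$ be the player of largest index in the class of $j(i)$. Then $a_{j(i)}<2a_{\pi(i)}$ and $w_{j(i)}\ge w_{\pi(i)}$. Let $I$ be a cycle of the map $\pi$, with $p$ ascending and $q$ descending players, and let $K=p+q$. Telescoping around the cycle, the definition of $m_i$ and the first inequalities in \eqref{eq:asc} and \eqref{eq:desc} give
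\begin{equation}\label{eq:ring1}
(\lambda/2)^K\le\prod_{i\in I}m_i\le2^qd^{\,p}.
\end{equation}
The players $j(i)$, $i\in I$, lie in distinct classes. So for fixed $l$, the ratios $a_l/a_{j(i)}$ with $i\in I$ and $j(i)\le l$ sum to at most $1+1+\frac12+\frac14+\dots=3$. By \eqref{eq:desc}, the numbers $m_i$ of the descending players in $I$ then sum to at most $6n$. By \eqref{eq:asc} and the AM--GM inequality,
\begin{equation}\label{eq:ring2}
\prod_{i\in I}m_i\le(6n/q)^q,
\end{equation}
where the right-hand side is read as $1$ if $q=0$.

If $p=0$ or $q=0$, then \eqref{eq:ring1} and \eqref{eq:ring2} give $\lambda\le4$. Otherwise they give $\lambda\le4d^{\,p/K}$ and
\[
\lambda\le12\,(K/q)^{q/K}(n/K)^{q/K}\le18\,(n/K)^{q/K},
\]
because $t^{1/t}<3/2$ for all $t>0$. In all cases $\lambda\le18F(n,d)$.
\end{proof}

\section{Players versus Degree}\label{sec:regimes}

We now read off the behaviour of the threshold. Define $\rho=\rho(n,d)$ by
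\[
\frac1{\ln\rho}=\frac1{\ln n}+\frac1{\ln d}.
\]

\begin{corollary}\label{cor:regimes}
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Uniformly over all $n,d\ge2$, the threshold $\alpha^*(n,d)$ is $O(\rho)$ and $\Omega(\rho/\ln\rho)$.
\item Fix $\gamma>0$ and let $n=\lceil d^\gamma\rceil$, $d\to\infty$. Then $\alpha^*(n,d)=d^{\gamma/(1+\gamma)-o(1)}$. It is $\Theta(d^{\gamma/(1+\gamma)})$ if $\gamma$ is rational, and $o(d^{\gamma/(1+\gamma)})$ if $\gamma$ is irrational.
\item As $d\to\infty$, we have $\alpha^*(n,d)=\Omega(d)$ if and only if $\ln n=\Omega(\ln^2d)$.
\item As $n\to\infty$, we have $\alpha^*(n,d)=\Omega(n/\ln n)$ if and only if $\ln d=\Omega(\ln^2n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorems~\ref{th:lower} and~\ref{th:upper} we may replace $\alpha^*$ by $F$. Comparing $p/K$ with any $\theta\in(0,1)$ shows that $F\le\max\{n^{1-\theta},d^\theta\}$.

(a) For $\theta=\ln n/\ln(nd)$ we have $n^{1-\theta}=d^\theta=\rho$, so $F\le\rho$. Lemma~\ref{lem:round} with $X=n$, $Y=d$, $\nu=\rho$ and $K=\lceil\ln\rho\rceil+1$ gives $F\ge\rho/(\eu^2K)$.

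(b) The first claim follows from (a). Let $\theta=\gamma/(1+\gamma)$. Then $n^{1-\theta}=\Theta(d^\theta)$, and so $F=O(d^\theta)$. If $\gamma=p/q$, this pair shows that $F\ge d^\theta/(p+q)$. Conversely, suppose that $F=\Omega(d^\theta)$ along some sequence $d\to\infty$, and let $x=p/K$ for an optimal pair. Both $d^x$ and $n^{1-x}$ are $\Omega(d^\theta)$, so $|x-\theta|=O(1/\ln d)$. Therefore $K^{1-x}\le n^{1-x}/F=O(1)$, and $K$ is bounded. Then $x$ takes finitely many values and converges to $\theta$, so $\theta$ and $\gamma$ are rational.

(c) Necessity follows from $F\le\rho=d\exp(-\ln^2d/\ln(nd))$. If $\ln n\ge\gamma\ln^2d$ for a constant $\gamma>0$, take $q=1$ and $K=\lfloor\frac\gamma2\ln d\rfloor$. Then $(n/K)^{1/K}\ge d$ and $d^{1-1/K}=\Omega(d)$.

(d) Sufficiency follows from (a) and $\rho=n\exp(-\ln^2n/\ln(nd))$. For necessity, let $x=p/K\ge1/K$ for an optimal pair, and let $y=x\ln n$. Then
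\[
F\le(nx)^{1-x}=nx\,\eu^{-y}x^{-x}\le2y\,\eu^{-y}\,\frac n{\ln n}.
\]
So $F=\Omega(n/\ln n)$ forces $y=O(1)$, and then $d^x\ge F$ gives $\ln d=\Omega(\ln^2n)$.
\end{proof}

At the transition in part (c) we can find the leading constant. For this we replace the trees by teams whose members have different stakes.

\begin{theorem}\label{th:sharp}
Fix $\gamma>0$. If $d\to\infty$ and $\ln n/\ln^2d\to\gamma$, then $\alpha^*(n,d)=(\eu^{-1/\gamma}+o(1))\,d$.
\end{theorem}

\begin{proof}
Throughout, $d$ is large. For the upper bound, apply Lemmas~\ref{lem:potential} and~\ref{lem:knapsack} with $A(x)=x^\tau$, where $\tau=1-(\ln d-\ln\ln d)/\ln n$. H\"older's inequality gives $U(x)\le n^{1-\tau}x^\tau$. Hence
\[
\alpha^*(n,d)\le n^{1-\tau}+(d+1)^\tau\le\frac d{\ln d}+1+d^\tau=(\eu^{-1/\gamma}+o(1))\,d .
\]

For the lower bound, put
\[
r=\lceil\ln d\rceil,\qquad t=3r^2,\qquad R=dr,\qquad p=\Bigl\lfloor\frac{\ln n}{\ln R}\Bigr\rfloor-1,\qquad m=\Bigl\lfloor\frac{R^p}{rt}\Bigr\rfloor .
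\]
Let $g_j=\bigl(\frac{R+j}{R+t}\bigr)^d$ and $G=g_1+\dots+g_t$. Then $g_0=(1+3r/d)^{-d}$ lies in $[\eu^{-3r},\eu^{-2r}]$. Summing the bounds $g_j\le\exp(-(t-j)d/(R+t))$ gives $G\le1+(R+t)/d\le r+2$. Since $p=(\gamma+o(1))\ln d$, the number
\[
\beta=\frac r{r+2}\Bigl(\frac{d^{\,p}}{18r^3}\Bigr)^{1/(p+1)}
\]
equals $(\eu^{-1/\gamma}+o(1))\,d$. It satisfies $3\beta^{p+1}G^p\le R^p/(6r^3)\le m$. Finally, let $b_0=\eu^{3r}$ and $b_\ell=3\beta(\beta G)^{p-\ell}b_0$ for $1\le\ell\le p$.

Our binary game has a \emph{crowd} of $m$ players with weight $t$ and stake $b_0$. It also has \emph{teams} $\ell=1,\dots,p$ with members $(\ell,1),\dots,(\ell,t)$, where $(\ell,j)$ has weight $R^\ell$ and stake $b_\ell g_j$. There are three kinds of links:
\begin{itemize}[noitemsep]
\item one from each crowd player to each $(1,j)$, with cost $\frac{b_1g_j}{m}\bigl(\frac x{R+t}\bigr)^d$;
\item for $\ell\ge2$, one from the whole team $\ell-1$ to each $(\ell,j)$, with cost $b_\ell g_j\bigl(\frac x{(R+t)R^{\ell-1}}\bigr)^d$;
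\item a twisted one from $(p,t)$ to the whole crowd, with cost $b_0(x/R^p)^r$.
\end{itemize}
The crowd is the first group. The team members follow one at a time, in lexicographic order.

As a receiver, each player pays at least her stake before her scheduled move. After it she pays at most a fraction $\max\{g_0,r^{-r}\}\le\eu^{-2r}\le\beta^{-2}$ of her stake; here we use that the crowd weighs at most $R^p/r$. Next consider what she pays as a sender after the move. A crowd player pays at most $b_1G/m\le b_0/\beta$. Player $(\ell,j)$ with $\ell<p$ is one of exactly $j$ senders on each of her resources, so she pays at most $b_{\ell+1}Gg_j=b_\ell g_j/\beta$. Player $(p,t)$ pays at most $b_0(1+1/r)^r\le3b_0=b_pg_t/\beta$. The other members of team $p$ are not senders.

Since $\beta^{-1}+\beta^{-2}<(\beta-1)^{-1}$, this is a $(\beta-1)$-schedule, of length $pt+1=O(\ln^3d)$. All stakes are at least $1$. After dividing the weights by $t$ and adjusting the coefficients, the schedule is $2^k$-bounded for some $k=O(\ln^2d)$. Lemma~\ref{lem:clock} gives a game of degree $d$ without $(\beta-2)$-PNE. It has $m+pt+k+1\le n/R+O(\ln^3d)\le n$ players.
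\end{proof}

\section{General Cost Functions}\label{sec:general}

We now allow arbitrary nondecreasing costs. For every $n\ge2$, Christodoulou et al.\ constructed an $n$-player game that has no $\alpha$-PNE for any $\alpha<\Phi_{n-1}$~\cite[Theorem~5]{CGGPW}. We show that their game is a worst case. Our multipliers form the same geometric progression as the costs in that game.

\begin{theorem}\label{th:general}
Every weighted congestion game with $n\ge2$ players and nonnegative, nondecreasing costs has a $\Phi_{n-1}$-PNE. Moreover, every sequence of $\Phi_{n-1}$-improving moves is finite.
\end{theorem}

\begin{proof}
Let $\xi=\Phi_{n-1}$, so that $(1+1/\xi)^{n-1}=\xi$. Number the players so that $w_1\ge\dots\ge w_n$, put $a_i=(1+1/\xi)^{1-i}\le1$, and write $a(Q)=\sum_{j\in Q}a_j$. From $\xi a_n=1$ and $\xi(a_i-a_{i+1})=a_{i+1}$ we get
\begin{equation}\label{eq:geom}
\xi a_i=1+\sum_{j>i}a_j\qquad\text{for all }i.
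\end{equation}

We verify \eqref{eq:potential} with $\alpha=\xi$. On the finitely many possible positive loads, each cost function is a nonnegative combination of step functions, and \eqref{eq:potential} is preserved by such combinations. So we may assume that $c(x)=1$ for $x\ge t$ and $c(x)=0$ otherwise, where $t>0$. Define $\psi(S)=0$ if $w(S)<t$, and otherwise
\[
\psi(S)=1+\max\{a(Q):Q\subseteq S,\ w(S\setminus Q)\ge t\}.
\]
Let $i\notin S$ and $\Delta=\psi(S+i)-\psi(S)$. If $w(S+i)<t$, then $\Delta=0$, as required. Otherwise we must show that $a_i\le\Delta\le\xi a_i$.

If $w(S)<t$, then $\Delta\ge1\ge a_i$. If $w(S)\ge t$, we can add $i$ to an optimal set for $S$, and again $\Delta\ge a_i$. For the upper bound, let $Q$ be an optimal set for $S+i$.

\case{Case 1}{$Q$ contains a player $j\le i$.}
Take $j=i$ if $i\in Q$. Then $Q'=Q\setminus\{j\}$ is a subset of $S$, and
\[
w(S\setminus Q')=w((S+i)\setminus Q)+w_j-w_i\ge t .
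\]
Hence $\psi(S)\ge1+a(Q)-a_j$, and $\Delta\le a_j\le1\le\xi a_i$ by \eqref{eq:geom}.

\case{Case 2}{$Q\subseteq\{i+1,\dots,n\}$.}
Then $\Delta\le\psi(S+i)=1+a(Q)\le\xi a_i$ by \eqref{eq:geom}.

\smallskip
Lemma~\ref{lem:potential} completes the proof.
\end{proof}

This also shows that a hardness result of~\cite{CGGPW} is essentially best possible. By their Theorem~6, for fixed $\varepsilon>0$ and any sequence $1\le\alpha(n)<\Phi_{n-1}/(1+\varepsilon)$, it is NP-hard to decide whether a given game has an $\alpha(n)$-PNE, where $n$ is its number of players. For $\alpha(n)=\Phi_{n-1}$, the answer is always yes.

\section{Discussion and Future Directions}

We have determined the existence threshold up to a constant factor for every number of players and every degree, and exactly for general nondecreasing costs. The constants in Theorems~\ref{th:lower} and~\ref{th:upper} are not optimized. Our lower bounds are asymptotic, and they do not improve the numerical bounds of~\cite{HKS,CGGPW} for small degrees. A first question is whether $\alpha^*(d,d)/\sqrt d$ converges, and to what limit.

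Two further questions concern structure and computation. Our games use unrestricted strategy sets, and we do not know how the trade-off between $n$ and $d$ changes for single-commodity networks. Also, our potentials show that improving moves converge, but they give no polynomial bound on the number of moves. The complexity of finding an $O(F(n,d))$-PNE is not addressed here.

\appendix
\section{Technical Lemmas}

\begin{lemma}\label{lem:round}
Let $X,Y>0$, $\theta\in(0,1)$ and $\nu>1$ satisfy $X^{1-\theta}\ge\nu$ and $Y^\theta\ge\nu$. For every integer $K\ge\max\{2,\ln\nu\}$, there are positive integers $p,q$ with $p+q=K$ such that $X^{q/K}$ and $Y^{p/K}$ are both at least $\nu/\eu^2$.
\end{lemma}

\begin{proof}
Note that $X,Y>1$. By symmetry we may assume that $\theta\le1/2$. Take $p=\lceil\theta K\rceil$, which lies between $1$ and $K-1$. Then $Y^{p/K}\ge\nu$. Moreover, $q/K\ge1-\theta-1/K\ge(1-\theta)(1-2/K)$, and so $X^{q/K}\ge\nu^{1-2/K}\ge\nu/\eu^2$.
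\end{proof}

\end{document}
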